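# Sharp parameter ranges for the global convergence of a fourth-order family under convexity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the convergence ball of a fourth-order family with one frozen derivative and a real parameter $\beta\neq0$ can be replaced by the whole space. The method converges from every starting point, for all convex scalar functions with a positive derivative and a zero, if and only if $\beta\le-1$ or $\beta\ge2$. If convexity is required only to the right of the zero, the single value $\beta=-1$ remains. No third-order scheme with constant coefficients, a frozen derivative and two function values has either property. For convex semilinear M-matrix systems of arbitrary dimension, convergence from every supersolution holds if and only if $\beta\ge1$. Convergence from every starting point fails for all $\beta$, already in dimension four. For each excluded parameter we construct a smooth equation on which the method fails for an open set of starting points.

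**Mathematics Subject Classification (2010):** 65H05, 65H10.

**Keywords:** Global convergence, frozen derivative, convex function, M-matrix, spurious cycle.

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator between Banach spaces, and let $x^*$ solve

$$F(x)=0. \tag{1.1}$$

We consider the family of Cordero, Gutiérrez, Magreñán and Torregrosa [4], given for $n=0,1,2,\ldots$ by

$$\begin{cases} y_n=x_n-F'(x_n)^{-1}F(x_n),\\ z_n=y_n-\dfrac1\beta F'(x_n)^{-1}F(y_n),\\ x_{n+1}=z_n-F'(x_n)^{-1}\big(\alpha F(y_n)+\beta F(z_n)\big),\end{cases} \tag{1.2}$$

where $\beta\in\mathbb R\setminus\{0\}$ and $\alpha=2-\frac1\beta-\beta$. Every member has order at least four.

Argyros, Kansal and Kanwar [2] proved that (1.2) converges in an explicit ball about $x^*$ under Lipschitz conditions on $F'$. Their radius does not exceed the corresponding radius for Newton's method, and it tends to zero as $|\beta|\to\infty$. Other local and semilocal results for families of this type appear in [5, 7, 8]. They also require a good starting point.

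Several test equations of [2] are convex, and for convex equations Newton's method needs no good starting point. This theory goes back to Baluev [3] in the case of systems; see [11, Section 13.3]. The monotone iterations of Ortega and Rheinboldt [10] cover (1.2) with $\beta=1$ when $F(x_0)\ge0$. Global theorems are also known for scalar methods that evaluate $F''$ [1, 9]. We know of no earlier result that identifies the members of (1.2) which keep the global behaviour of Newton's method.

To see that the answer depends on $\beta$, take $F(x)=e^x-1$ on $\mathbb R$ and $0<\beta<2$. Then $y_n=x_n-1+e^{-x_n}$, and $F(z_n)>-1$ gives

$$x_{n+1}\le y_n-e^{-x_n}\big((2-\beta)e^{y_n}-2\big).$$

If $x_n<0$ and $(2-\beta)e^{y_n}\ge3$, it follows that $x_{n+1}\le x_n-1$ and $y_{n+1}>y_n$. Hence $x_n\to-\infty$ for every sufficiently negative $x_0$. For $\beta=2$, we shall see that every real starting point gives convergence.

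We find the exact set of admissible parameters in five settings, which are defined in Sections 2 and 3. All scalar functions have a positive derivative and a zero.

| Equations | Starting points | Convergence is guaranteed exactly for |
|---|---|---|
| scalar, convex | $x_0\ge x^*$ | $\beta\le-1$ or $\beta\ge1$ |
| scalar, convex | all | $\beta\le-1$ or $\beta\ge2$ |
| scalar, convex right of $x^*$ or concave left of $x^*$ | all | $\beta=-1$ |
| convex semilinear M-matrix systems, all dimensions | $F(x_0)\ge0$ | $\beta\ge1$ |
| the same systems, dimension four | all | no $\beta$ |

The positive results assume convexity, which [2] does not, but they need no Lipschitz condition. The counterexamples satisfy both the stated convexity conditions and the hypotheses imposed on $F$ in [2].

Section 2 treats scalar equations and Section 3 treats systems. Section 4 applies the results to examples, three of them taken from [2].

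## 2. Global convergence for scalar equations

We first fix notation. For a point $x$ at which $A=F'(x)$ is invertible, one step of (1.2) is

$$\Phi(x)=y-(2-\beta)v-\beta A^{-1}F(z), \tag{2.1}$$

where $y=x-A^{-1}F(x)$, $v=A^{-1}F(y)$ and $z=y-v/\beta$.

Let $\mathcal I$ be the set of $C^1$ functions $F:\mathbb R\to\mathbb R$ with $F'>0$ that have a zero $x^*$. Define

$$\begin{aligned}\mathcal C&=\{F\in\mathcal I: F\text{ is convex}\},\\ \mathcal V&=\{F\in\mathcal I: F\text{ is convex on }[x^*,\infty)\text{ or concave on }(-\infty,x^*]\}.\end{aligned}$$

The class $\mathcal V$ contains $\mathcal C$. It also contains every $F\in\mathcal I$ that is concave to the left and convex to the right of some point. The method commutes with affine changes of the variable and is unchanged when $F$ is multiplied by a nonzero constant. Results for $\mathcal C$ therefore carry over to concave and to decreasing functions.

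Write $[p,q]=\int_0^1F'(p+t(q-p))\,dt$. For $A>0$ and $w\in\mathbb R$, put $v=F(w)/A$, $z=w-v/\beta$ and

$$S_A(w)=w-(2-\beta)v-\frac{\beta F(z)}A=w-\Big(2-\frac{[w,z]}A\Big)v. \tag{2.2}$$

The second form follows from $F(z)=F(w)-[w,z]v/\beta$. Thus $\Phi(x)=S_A(y)$ with $A=F'(x)$.

**Lemma 2.1.** *Let $F\in\mathcal I$ have the zero $x^*=0$ and be convex on $[0,\infty)$.*

*(i) If $\beta<0$ or $\beta\ge2$, then $S_A(w)\ge0$ for all $A>0$ and $w\ge0$.*

*(ii) Let $|\beta|\ge1$, $x\ge0$ and $A=F'(x)$. Then $0\le y\le x$. For each $w\in[0,y]$, the point $z$ in (2.2) lies in $[0,x]$, and*

$$0\le S_A(w)\le w-F(w)/A.$$

*Consequently, for $|\beta|\ge1$ and $x_0\ge0$, the sequence (1.2) decreases to $0$.*

*Proof.* Let $w\ge0$, $K=[w,0]$ and $J=[w,z]$. Since $v=Kw/A$, formula (2.2) becomes

$$S_A(w)=\Big(1-\frac KA\Big)^2w+\frac{(J-K)K}{A^2}\,w. \tag{2.3}$$

If $z\ge0$, convexity gives $J\ge K$, so $S_A(w)\ge0$. This is always the case for $\beta<0$. If $z<0$ and $\beta\ge2$, then $F(z)<0$, and the first form of (2.2) gives $S_A(w)\ge w$. This proves (i).

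In (ii), the inequality $[x,0]\le A$ gives $0\le y\le x$. For $w\in[0,y]$ we have $K\le A$, so $0\le v\le w$. Also $v\le F(x)/A=x-y\le x-w$. Since $|z-w|\le v$, we obtain $0\le z\le x$, and hence $K\le J\le A$. The two bounds now follow from (2.3) and (2.2).

Taking $w=y_n$ gives $0\le x_{n+1}\le y_n\le x_n$. The sequence therefore converges, and $F(x_n)=F'(x_n)(x_n-y_n)\to0$. $\square$

We say that the method is *trapped* at $x_0$ if every point of some neighbourhood of $x_0$ is sent, after finitely many steps, onto a periodic orbit containing no zero of $F$. The period may be one.

Our counterexamples are first constructed in the form

$$F(x)=Bx+\big(\varphi_1(x_1),\ldots,\varphi_d(x_d)\big)^T,\qquad x\in\mathbb R^d, \tag{2.4}$$

where $B$ is a matrix and each $\varphi_i$ is continuous and piecewise affine, with finitely many break points. A *cell* is a product of maximal open intervals free of break points. On a cell with invertible Jacobian, $A$ and $y$ are constant. Hence *$\Phi$ is constant on each such cell*.

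Let $F_\eta$ be obtained by convolving each $\varphi_i$ with an even, nonnegative $C^\infty$ kernel of integral one, supported in $[-\eta,\eta]$. This preserves convexity and bounds on the slopes, and $F_\eta'$ is bounded and globally Lipschitz.

**Lemma 2.2.** *Consider a collection of cells with invertible Jacobians. Suppose that $\Phi$ maps each of them to a point which lies in a cell of the collection and is not a zero of $F$. If $x_0$ lies in one of these cells, then the method for $F_\eta$ is trapped at $x_0$ for all small $\eta$.*

*Proof.* For a cell $C$, let $C^\eta$ consist of its points whose coordinates have distance greater than $\eta$ from the break points. On $C^\eta$ we have $F_\eta=F$, so the iteration map of $F_\eta$ takes a single value there. Since $F_\eta\to F$ uniformly, (2.1) shows that this value tends to $\Phi(C)$. For small $\eta$, it lies in one of the sets $C^\eta$ of the collection and is not a zero of $F_\eta$. The point $x_0$ also lies in one of these open sets, and there are finitely many of them. $\square$

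**Theorem 2.3.** *Let $\beta\ne0$. The sequence (1.2) converges to $x^*$*

*(a) for all $F\in\mathcal C$ and all $x_0\ge x^*$ if and only if $|\beta|\ge1$;*

*(b) for all $F\in\mathcal C$ and all $x_0\in\mathbb R$ if and only if $\beta\le-1$ or $\beta\ge2$;*

*(c) for all $F\in\mathcal V$ and all $x_0\in\mathbb R$ if and only if $\beta=-1$.*

*For the admissible parameters, the estimate*

$$x^*\le x_{n+1}\le y_n-\frac{F(y_n)}{F'(x_n)}\le y_n\le x_n \tag{2.5}$$

*holds for $n\ge0$ in (a) and for $n\ge1$ in (b). For such $n$, if $|F'(p)-F'(q)|\le LF'(x^*)|p-q|$ on $[x^*,x_n]$, then*

$$x_{n+1}-x^*\le\tfrac34L^3(x_n-x^*)^4. \tag{2.6}$$

*For each excluded parameter, the method is trapped at a permitted starting point for some $C^\infty$ function of the class, whose derivative is Lipschitz and lies between two positive constants.*

*Proof. Sufficiency.* We may assume $x^*=0$. Part (a) is Lemma 2.1(ii). In (b), convexity gives $F(y_0)\ge0$, so $y_0\ge0$. Then $x_1\ge0$ by Lemma 2.1(i), and (a) applies. Lemma 2.1(ii) also gives (2.5).

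For (2.6), use the notation of Lemma 2.1(ii). Since $A\ge F'(0)$ and $0\le z\le2w$, we have

$$y=\frac{A-[x,0]}A\,x\le\frac{Lx^2}2,\qquad 0\le 1-\frac KA\le Lx,\qquad \frac{J-K}A\le\frac{Lz}2\le Lw.$$

Therefore (2.3) gives

$$S_A(w)\le L^2x^2w+Lw^2\le\tfrac32L^2x^2w,\qquad 0\le w\le y. \tag{2.7}$$

The choice $w=y$ proves (2.6).

In (c), replace $F(t)$ by $-F(-t)$ if necessary, so that $F$ is convex on $[0,\infty)$. Let $\beta=-1$ and $x<0$, so that $y>x$. If $y\ge0$, then $\Phi(x)\ge0$ by Lemma 2.1(i). If $y<0$, then $F(x)<F(y)<0$, that is, $x-y<v<0$. In this case $z=y+v>x$, and

$$\Phi(x)=y-3v+\frac{F(z)}A>y+\frac{F(x)}A=x.$$

Thus $\Phi(x)>x$ for every $x<0$. If some iterate is nonnegative, Lemma 2.1(ii) applies. Otherwise the iterates increase to a fixed point of the continuous map $\Phi$ in $(-\infty,0]$, and this point must be $0$.

*Necessity.* Write $t_+=\max\{t,0\}$. We construct piecewise affine functions with positive slopes such that $F'(0)=1$, $F(0)\neq0$ and $\Phi(0)=0$. Lemma 2.2 then supplies the smooth examples. From now on, $0$ is the spurious fixed point rather than the solution.

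*Case 1: $-1<\beta<0$, parts (a)–(c).* Choose $a\in(0,1)$ with $b=(1-a)^2>|\beta|$, and put $\zeta=b/|\beta|-1>0$. For $m>0$, the function

$$F(t)=1+t+(1-a)(-a-t)_++m(t-\zeta/2)_+$$

is convex and has a negative zero. At $x=0$ we find $y=-1$, $v=b$ and $z=\zeta$. Hence

$$\Phi(0)=-1-(1+|\beta|)b+|\beta|m\zeta/2,$$

which vanishes for a suitable $m>0$.

*Case 2: $0<\beta<2$, parts (b) and (c).* Fix $0<\lambda<\min\{1,2-\beta\}$. For $m\ge0$, consider the convex function

$$F(t)=t-1+(1-\lambda)(-1-t)_++2m(t-\tfrac12)_+. \tag{2.8}$$

At $x=0$ we have $y=1$, $v=m$ and $z=1-m/\beta$. The value $\Phi(0)$ is continuous in $m$. It equals $1$ for $m=0$ and equals $-(2-\beta-\lambda)m+O(1)$ as $m\to\infty$. It therefore vanishes for some $m>0$.

*Case 3: $0<\beta<1$, part (a).* Take the function of Case 2. Its zero $x^*$ lies in $(\frac12,1)$, and its slope on $(\frac12,\infty)$ is $K=1+2m$. Add to it the term $(A-K)(t-q)_+$, where $K<A<K/\beta$ and $q\ge2$. The sum is convex, and $0$ remains a fixed point.

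For $x>q$, the Newton point is

$$y(q)=x^*+(1-K/A)(q-x^*)<q,$$

and $z<y(q)$. Hence $\Phi(x)=S_A(y(q))$, where $S_A$ is formed with the unmodified function (2.8). From (2.2),

$$\lim_{w\to\infty}\frac{S_A(w)}w=1-(2-\beta)\frac KA-\frac\lambda A\Big(\beta-\frac KA\Big).$$

As $A\downarrow K$, this expression tends to $(\beta-1)(1-\lambda/K)<0$, while $S_A(y(2))\to x^*>0$. Fix $A$ sufficiently close to $K$. By continuity, $S_A(y(q))=0$ for some $q>2$. Every starting point $x_0>q$ is then sent to the spurious fixed point.

*Case 4: $\beta<-1$ or $\beta\ge2$, part (c).* Since $-1/\beta<1$, we can choose $b\in(0,1)$ with

$$-\frac1\beta<\frac{1-b}{1+2b}. \tag{2.9}$$

Put $J=2+1/b$ and $\zeta=1+b/\beta$. The line $t\mapsto-b+J(t-1)$ takes the value $-1$ at $p_0=1-(1-b)/J$, and (2.9) gives $0<p_0<\min\{1,\zeta\}$.

For small $a>0$, this line meets the line $t\mapsto-1+a+a(t-a)$ at a point $p$ with $a<p<\min\{1,\zeta\}$. Define

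$$F(t)=t-1-(1-a)(t-a)_++(J-a)(t-p)_+. \tag{2.10}$$

Its successive slopes are $1,a,J$, and $F(t)=-b+J(t-1)$ for $t\ge p$. Its zero exceeds $1$, so $F_\eta\in\mathcal V$ for small $\eta$. At $x=0$ we have $y=1$, $v=-b$, $z=\zeta$ and $[y,z]=J$. By (2.2),

$$\Phi(0)=1+(2-J)b=0.$$

These four cases cover all excluded parameters. $\square$

Method (1.2) uses three values of $F$ per step. The next result shows that two values are not enough for a third-order scheme of the same kind to be globally convergent on $\mathcal C$. It covers the two-step Newton method [12], for which $c=1$, and Kou's method [6], for which $c=-1$.

**Proposition 2.4.** *Let $b_1,b_2,c$ be real constants. Suppose that the scheme*

$$p=x-c\,\frac{F(x)}{F'(x)},\qquad x^+=x-\frac{b_1F(x)+b_2F(p)}{F'(x)}$$

*has order at least three at the zero $0$ of $t+t^2$. Then it fails to converge to $x^*$ for some $C^\infty$ function in $\mathcal C$ and some starting point.*

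*Proof.* Put $s=b_1+b_2(1-c)$. For $F(t)=t+t^2$, expansion gives

$$x^+=(1-s)x+(s-b_2c^2)x^2+O(x^3).$$

Hence $s=1$ and $b_2c^2=1$. For general $F$, with $A=F'(x)$ and $y$ the Newton point, the scheme is therefore

$$x^+=y-\frac{F(p)-F(x)-A(p-x)}{c^2A}.$$

If $c>0$, take $F(t)=t-1+2c(t-c/2)_+$. Then $x=0$ gives $y=1$, $p=c$ and $x^+=0$.

If $c<0$, take

$$F(t)=t+\tfrac12(-1-t)_++4|c|\,(t-1-|c|/2)_+.$$

Then $x=1$ gives $y=0$, $p=1+|c|$ and $x^+=-2$. In turn, $x=-2$ gives $y=1$, $p=-2+3c$ and $x^+=1$.

No evaluation point is a break point, so these orbits are unchanged for $F_\eta$ when $\eta$ is small. $\square$

**Remark 2.5.** 1. Higher order is compatible with global convergence on $\mathcal C$. For $\beta\le-1$ or $\beta\ge2$, apply $S_A$ to $y_n$ a total of $k$ times, with $A=F'(x_n)$. This uses one derivative and $2k+1$ function values. By Lemma 2.1, the resulting method converges from every starting point for every $F\in\mathcal C$. By (2.7), it has order at least $2k+2$ when $F'$ is locally Lipschitz.

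2. Theorem 2.3 gives no bound on the size of the first iterate, which can be very large when $F'(x_0)$ is small. In (b), the monotone decrease begins at $x_1$.

## 3. Global convergence for systems

Inequalities between vectors or matrices are understood entrywise, and $\mathbf 1=(1,\ldots,1)^T$. Let $\mathcal S_d$ be the class of maps (2.4) with the following properties:

- $B$ is a nonsingular M-matrix, that is, its off-diagonal entries are nonpositive and $B^{-1}\ge0$;
- each $\varphi_i$ is $C^1$, convex and nondecreasing.

Such systems arise from finite difference approximations of $-\Delta u+\varphi(u)=f$.

We use the following classical facts [11, Sections 2.4, 13.3 and 13.5]. For every diagonal $D\ge0$, the matrix $B+D$ has a nonnegative inverse. Each $F\in\mathcal S_d$ has exactly one zero $x^*$, and Newton's method converges to it from every starting point. Since $F(x)=(B+D)(x-x^*)$ for a suitable diagonal $D\ge0$, the inequality $F(x)\ge0$ implies $x\ge x^*$. A point with $F(x)\ge0$ is called a *supersolution*.

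For a fixed point of linearization $x$, with $A,y,v,z$ as in (2.1), define

$$\ell(h)=F(x)+A(h-x)=A(h-y),\qquad N(h)=F(h)-\ell(h).$$

The component $N_i$ depends only on $h_i$. It is convex and nonnegative, and it is nonincreasing on $(-\infty,x_i]$. In particular, $v=A^{-1}N(y)\ge0$. Substituting $F(z)=N(z)-N(y)/\beta$ into (2.1) gives

$$\ell(\Phi(x))=-N(y)+\beta\big(N(y)-N(z)\big). \tag{3.1}$$

Since $\beta(y_i-z_i)=v_i\ge0$, it follows that

$$\ell_i(\Phi(x))\le-N_i(y)\quad\text{if }N_i\text{ is nonincreasing between }y_i\text{ and }z_i. \tag{3.2}$$

These statements also hold for piecewise affine, convex, nondecreasing $\varphi_i$ when $x$ lies in a cell.

**Theorem 3.1.** *The sequence (1.2) converges to $x^*$ for every $d$, every $F\in\mathcal S_d$ and every supersolution $x_0$ if and only if $\beta\ge1$. In that case*

$$F(x_n)\ge0,\qquad x^*\le x_{n+1}\le y_n\le x_n. \tag{3.3}$$

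*For every other $\beta\ne0$, the method is trapped at a supersolution of some $C^\infty$ map in some $\mathcal S_d$.*

*Proof.* Let $\beta\ge1$ and $F(x)\ge0$, and put $w=y-v$. Then $w\le z\le y\le x$. By (3.2) and $A^{-1}\ge0$, we have $\Phi(x)\le w$.

The point $z=(1-\frac1\beta)y+\frac1\beta w$ is a convex combination of $y$ and $w$. Convexity of $N$ and (3.1) therefore give $\ell(\Phi(x))\ge-N(w)$. Since $\Phi(x)\le w\le x$,

$$F(\Phi(x))\ge N(\Phi(x))-N(w)\ge0.$$

Induction proves (3.3). Hence $x_n$ converges, and $F(x_n)=F'(x_n)(x_n-y_n)\to0$.

For $0<\beta<1$, the smoothed function of Case 3 in Theorem 2.3 belongs to $\mathcal S_1$, with $B=\lambda$, and gives the required example.

Let $\beta<0$. Choose an integer $d>|\beta|$, and let $B=\operatorname{tridiag}(-1,2,-1)$ have order $d$. For $s>0$, the matrix $G=(B+sI)^{-1}$ has positive entries, and Cramer's rule gives $G_{d1}=1/\det(B+sI)$. Differentiating with respect to $s$, we get

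$$\frac{s(G^2)_{d1}}{G_{d1}}=s\operatorname{tr}G\longrightarrow d\qquad(s\to\infty).$$

Fix $s$ such that this ratio exceeds $|\beta|$. Choose a vector $f$ with positive entries close to the first unit vector, and put $w=Gf$. Then choose a small $a$ with $0<a<\min_iw_i$. By continuity, we can arrange that

$$s\big(G(w-a\mathbf 1)\big)_d>|\beta|\,w_d. \tag{3.4}$$

For a large $\tau>0$, set

$$\varphi_i(t)=f_i+s\max\{t,-a\}+\tau t_+.$$

We show that $\Phi$ maps each of the cells $C_0=(-a,0)^d$ and $C_1=(0,\infty)^d$ into the other.

For $x\in C_0$, we have $A^{-1}=G$, $y=-w$ and $v=sG(w-a\mathbf 1)$. The point $z=y+v/|\beta|$ does not depend on $\tau$, and $z_d>0$ by (3.4). Moreover, $N(z)\ge\tau z_de_d$, where $e_d$ is the last unit vector. By (3.1),

$$\Phi(x)\ge y-(1+|\beta|)v+|\beta|\tau z_d\,Ge_d.$$

Thus $\Phi(x)\in C_1$ for large $\tau$.

For $x\in C_1$, we have $A=B+(s+\tau)I$ and $y=-f/\tau+O(\tau^{-2})$. Here

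$$N_i(t)=s(-a-t)_++\tau(-t)_+$$

is nonincreasing on $\mathbb R$, so (3.2) gives $\Phi(x)\le y$. Successively we find

$$N(y)=O(1),\qquad z=O(\tau^{-1}),\qquad N(z)=O(1),\qquad \Phi(x)=O(\tau^{-1}).$$

All entries of $y$ are negative for large $\tau$, so $\Phi(x)\in C_0$.

We have obtained a cycle of period two. It contains no zero of $F$, because a zero would be a fixed point. Finally, $\mathbf 1\in C_1$ is a supersolution, also for $F_\eta$ with $\eta<1$, and Lemma 2.2 applies. $\square$

A Newton step from any point produces a supersolution. For $\beta\ge1$, one preliminary Newton step therefore makes (1.2) globally convergent on every $\mathcal S_d$. In dimension one, Theorem 2.3 shows that this step is unnecessary when $\beta\ge2$. For systems, no choice of $\beta$ can replace it.

**Theorem 3.2.** *For every $\beta\neq0$ there is a convex nondecreasing $C^\infty$ function $\varphi$, with bounded and Lipschitz derivative, such that (1.2) is trapped at some starting point for the system*

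$$F_i(x)=3x_i-x_{i-1}-x_{i+1}+\varphi(x_i),\qquad i\in\mathbb Z/4\mathbb Z. \tag{3.5}$$

*Proof.* Let first $0<\beta\le1$. Let $g$ be the smoothed function of Case 2 in Theorem 2.3, and put $\varphi(t)=g(t)/\lambda-t$. Then $F(t\mathbf 1)=\lambda^{-1}g(t)\mathbf 1$, and on the line $\mathbb R\mathbf 1$ the method reduces to the scalar method for $g$. It has a spurious fixed point near which $F$ is affine. Hence $\Phi$ is constant near that point, and the method is trapped there.

Now let $\beta>1$ or $\beta<0$. Take

$$\varphi(t)=f+Tt_++T^4(t-1)_++T^8(t-10)_+,$$

where $T$ is large and $f\in[9,11]$ will be chosen below. All limits refer to $T\to\infty$ with $\beta$ fixed, and subscripts denote components. We prove that $\Phi$ maps the cell

$$C=\{x_1>10,\ \ x_2<0,\ \ 0<x_3<1,\ \ 1<x_4<10\}$$

into its cyclic shift

$$C'=\{x_2>10,\ \ x_3<0,\ \ 0<x_4<1,\ \ 1<x_1<10\}.$$

*Step 1: the linear system.* Let $B$ be the matrix of the linear part of (3.5). For $x\in C$,

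$$A=B+\operatorname{diag}(T+T^4+T^8,\ 0,\ T,\ T+T^4).$$

The remainders satisfy

$$\begin{aligned}N_1(t)&=T^8(10-t)_+\quad(t\ge1),& N_2(t)&=Tt_+\quad(t\le1),\\ N_3(t)&=T(-t)_+\quad(t\le1),& N_4(t)&=T^4(1-t)_+\quad(0\le t\le10).\end{aligned} \tag{3.6}$$

Call a vector $g$ *moderate* if $g=(O(T^4),O(1),O(1),O(T))$. For such $g$,

$$A^{-1}g=\big(O(T^{-4}),\,O(1),\,O(T^{-1}),\,O(T^{-3})\big). \tag{3.7}$$

Indeed, let $p=A^{-1}g$. At an index where $|p_i|$ is largest, $(A_{ii}-2)|p_i|\le|g_i|$, so $p=O(1)$. Each row then gives $|p_i|\le(|g_i|+O(1))/A_{ii}$, which is (3.7).

*Step 2: the Newton point.* Put $k=(10,0,0,1)^T$. The vector $\ell(k)$ is moderate, uniformly in $f$, so $y-k=-A^{-1}\ell(k)$ has the size (3.7). The second row of $\ell(y)=0$ reads

$$3y_2=y_1+y_3-f=10-f+O(T^{-1}).$$

For large $T$, the intermediate value theorem lets us choose $f\in[9,11]$ such that

$$y_2=\frac{45}{(\beta-1)T}\quad\text{if }\beta>1,\qquad y_2=\frac{126}{T^2}\quad\text{if }\beta<0.$$

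Then $f\to10$. The third row, $(3+T)y_3=y_2+y_4-f$, gives $Ty_3\to-9$.

*Step 3: the second substep.* By (3.6), $N(y)$ is moderate, so $v$ has the size (3.7). Two rows of $Av=N(y)$ are

$$3v_2=Ty_2+v_1+v_3,\qquad (3+T)v_3=-Ty_3+v_2+v_4. \tag{3.8}$$

Write $x^+=\Phi(x)$.

If $\beta>1$, then $v_2\to15/(\beta-1)$, so $z_2<0$ for large $T$. Hence $N_2(z)=0$, and (3.1) gives $\ell_2(x^+)=(\beta-1)Ty_2=45$.

If $\beta<0$, then (3.8) gives in turn $v_2=O(T^{-1})$, $Tv_3\to9$ and $Tv_2\to45$. Hence $0<z_2<1$ for large $T$, with $Tz_2=O(1)$. Now (3.1) gives $\ell_2(x^+)=-Ty_2+Tv_2\to45$.

*Step 4: the new iterate.* In both cases, $N(z)$ is moderate by (3.6), and so is $\ell(x^+)$ by (3.1). Thus $x^+-k$ has the size (3.7). Since $\ell_2(x^+)=3x_2^+-x_1^+-x_3^++f\to45$, we conclude that

$$x^+\longrightarrow(10,15,0,1)^T. \tag{3.9}$$

It remains to prove $x_3^+<0$, $x_4^+<1$ and $x_1^+<10$. By (3.6), inequality (3.2) applies to $i=1,3,4$. For $i=3$ it gives

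$$(3+T)x_3^+\le x_2^++x_4^+-f+Ty_3\longrightarrow15+1-10-9=-3,$$

so $x_3^+<0$ for large $T$.

For $i=1,4$ it gives $\ell_i(x^+)\le0$. On the other hand,

$$\begin{aligned}\ell_4(x^+)&=Tx_4^++T^4(x_4^+-1)+O(1),\\ \ell_1(x^+)&=Tx_1^++T^4(x_1^+-1)+T^8(x_1^+-10)+O(1).\end{aligned}$$

For large $T$, these would be positive if $x_4^+\ge1$ or $x_1^+\ge10$, respectively. Together with (3.9), this proves $x^+\in C'$.

The map $F$ commutes with cyclic shifts. Hence $\Phi$ sends each of the four shifts of $C$ to a single point of the next one. These points form a cycle of period four, and Lemma 2.2 completes the proof. $\square$

**Remark 3.3.** 1. The matrix in (3.5) is symmetric and positive definite. Thus $F$ has convex components and is also the gradient of a strongly convex function.

2. We do not claim that four is the least dimension in which all members fail. The example in Theorem 3.1 shows that $\beta=-1$ fails already in dimension two.

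## 4. Numerical examples

In the examples taken from [2], the functions are defined by the same formulas on the whole space. The radii quoted from [2] refer to the parameter used there.

**Example 4.1.** Let $F(x)=e^x-1$. The radius reported in [2, Example 3.3] is $0.0742433$. By Theorem 2.3(b), the radius of convergence is infinite when $\beta\le-1$ or $\beta\ge2$. By the calculation in the introduction, it is finite when $0<\beta<2$.

Take $x_0=-1$, so that $y_0=e-2$. For $\beta=2$ we get $x_1\approx3.48$, after which the iterates decrease to $0$. For $\beta=1/5$ we get $x_1\approx-3.88$, and $x_n\to-\infty$ because $\frac95e^{y_0}>3$.

**Example 4.2.** On $\mathbb R^3$ with the maximum norm, let

$$F(w)=\Big(e^{w_1}-1,\ \frac{e-1}2w_2^2+w_2,\ w_3\Big)^T,\qquad x^*=0.$$

The radius reported in [2, Example 3.1] is $0.0826175$.

Let $\beta\le-1$. The method acts on each coordinate separately. If the initial second coordinate exceeds $-1/(e-1)$, its Newton point is nonnegative. All later evaluations in that coordinate take place in $[0,\infty)$, where the proof of Lemma 2.1 applies. Hence the method converges to $x^*$ throughout the half-space $w_2>-1/(e-1)$. The derivative is singular on the boundary of this half-space, so the largest convergence ball has radius exactly

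$$\frac1{e-1}=0.58197\ldots$$

**Example 4.3.** Consider Kepler's equation, with $F(x)=x-\gamma\sin x-\delta$, $0\le\gamma<1$ and $0\le\delta\le\pi$. For $\gamma=0.9$ and $\delta=0.1$, the radius reported in [2, Example 3.4] is $0.00804637$.

The zero lies in $[0,\pi]$, where $F$ is convex. Replace $F$ on $(\pi,\infty)$ by its tangent at $\pi$. The new function has the same zero and belongs to $\mathcal V$. For this function, the member $\beta=-1$ converges from every real starting point.

If $|\beta|\ge1$ and $x_0=\pi$, Lemma 2.1(ii) keeps all evaluations in $[x^*,\pi]$. The method then converges for the unmodified equation.

**Example 4.4.** The hyperbolic Kepler function $F(x)=\gamma\sinh x-x-\delta$, with $\gamma>1$ and $\delta\in\mathbb R$, has a positive derivative. It is concave on $(-\infty,0]$ and convex on $[0,\infty)$. By Theorem 2.3(c), the member $\beta=-1$ converges from every starting point.

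**Example 4.5.** The following function of the form (2.10) is also concave on the left and convex on the right:

$$F(t)=t-1-\tfrac34\big(t-\tfrac14\big)_++\tfrac{15}4\big(t-\tfrac{59}{60}\big)_+.$$

Its slopes are $1,\frac14,4$, and its zero is $x^*=\frac98$. For every $\beta>0$ and every $x_0<\frac14$, we obtain

$$y_0=1,\qquad F(y_0)=-\tfrac12,\qquad z_0=1+\tfrac1{2\beta},\qquad x_1=0.$$

Hence $x_n=0$ for all $n\ge1$, although $F(0)=-1$. Newton's method reaches $x^*$ from the same starting points in two steps.
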